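# A Short Proof of a Corrected Error Bound for Oblique Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive reinforcement learning estimates a value function in a random low-dimensional subspace of a large feature space. Liu and Mahadevan stated a finite-sample error bound for this approach that covers fixed point, Bellman residual and hybrid methods. We show that the bound is false as printed, because its sampling term lacks a factor depending on the discount $\gamma$. We give a short, self-contained proof of a corrected bound. It implies the printed inequality when $\gamma\le 1/2$, and for every $\gamma$ under an explicit sample-size condition. In all cases it suffices to multiply the sampling term by $(1-\gamma)^{-1/2}$, and no smaller power of $(1-\gamma)^{-1}$ suffices. The only concentration result we import is Hoeffding's lemma.

## 1 Introduction

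Random projections reduce the number of features in a least-squares problem without looking at the data. Maillard and Munos [9] analyzed them for regression. Ghavamzadeh et al. [2] carried the analysis over to least-squares temporal difference learning (LSTD), using the single-trajectory framework of Lazaric et al. [6]. Later analyses of multi-step methods, with compression [7] and without it [1, 12], assume that the chain mixes and measure the error under its stationary distribution.

Scherrer [10], building on Yu and Bertsekas [14], showed that the fixed point (FP) and Bellman residual (BR) solutions are both oblique projections of the value function. Liu and Mahadevan [8, Theorem 1] combined this view with [2] to state one bound for all such methods. Their argument rests on three results: a Johnson–Lindenstrauss estimate for inner products, Scherrer's bound (which uses the identity $\|I-Q\|=\|Q\|$ for projections), and a martingale regression bound adapted from [6]. The last of these is applied to errors that are not martingale differences, and the resulting theorem is false.

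In this paper we therefore do not prove the printed statement for all parameters. We prove a corrected statement, recover the printed one in two regimes, and show that the exponent in the correction is optimal. We know of no earlier correction or alternative proof. We keep the three-part error decomposition of [8] and replace each of the three supporting results by a direct calculation:

- The oblique error comes from expanding one matrix product.
- The sampling error comes from grouping rewards by their delay.
- The compression error comes from one conditionally Gaussian variable. This removes both the Johnson–Lindenstrauss lemma and the lower bound on the compressed dimension.

Section 2 fixes notation. Sections 3 and 4 treat the oblique and sampling errors. Section 5 treats the compression error and proves the theorem. Section 6 gives the counterexample, which the proof does not use.

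## 2 Approximate Solutions of Markov Decision Processes

A fixed policy induces a Markov chain $x_1,x_2,\dots$ with rewards $r_t=R(x_t)$, where $|R|\le R_{\max}$. We assume neither stationarity nor mixing. For $0\le\gamma<1$ put
$$H=\frac1{1-\gamma},\qquad V_{\max}=HR_{\max}.$$
Let $E_t$ denote expectation given $x_1,\dots,x_t$. We observe $n$ steps, with reward vector $r\in\mathbb R^n$, and wish to estimate the vector $v\in\mathbb R^n$ of values
$$v_t=\sum_{k\ge0}\gamma^kE_t\,r_{t+k}.$$
We write $|\cdot|$ for the Euclidean norm, $\|y\|=|y|/\sqrt n$ for the empirical norm on $\mathbb R^n$, a prime for the transpose, and $\sigma$ for the spectral radius.

Let $\phi$ be a bounded feature map into $\mathbb R^D$. Let $C$ be a $d\times D$ matrix with independent $N(0,1/d)$ entries, independent of the chain, and put $\psi=C\phi$. The matrices $\Phi$ and $\Psi$ have rows $\phi(x_t)'$ and $\psi(x_t)'$ for $t\le n$. Their column spaces are $F$ and $G$, with orthogonal projections $\Pi^F$ and $\Pi^G$. The bounds involve four quantities:

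- $\nu_n$ is the smallest positive eigenvalue of $\Psi'\Psi/n$.
- $L$ is a bound on $|\psi_j(x)|$ over all $j$ and $x$. It may depend on $C$.
- $B=\gamma V_{\max}L\sqrt{d/\nu_n}$, with $B=0$ if $\Psi=0$.
- $m=m(\Pi^Fv)=|\alpha|\sup_x|\phi(x)|$, where $\alpha$ is the shortest vector with $\Phi\alpha=\Pi^Fv$.

**Remark:** The norm, $V_{\max}$ and $L$ are left implicit in [8]. We take them from [6], where $L$ bounds the features in which the regression is performed. The definition of $m$ is that of [2]. The factor $|\alpha|$ is omitted in [8], but without it $m$ could be made arbitrarily small by rescaling $\phi$. The counterexample in Proposition 2(a) also applies if that factor is omitted, or if $L$ bounds the original features.

## 3 Oblique Projection

**Definition 1** [6, 8]: Let $\hat P$ be the shift $(y_1,\dots,y_n)\mapsto(y_2,\dots,y_n,0)$, and put $A=I-\gamma\hat P$. The *pathwise Bellman operator* is $\hat Ty=r+\gamma\hat Py$. Since $\hat P^n=0$, its fixed point is
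$$u=\hat T^nv=A^{-1}r,\qquad u_t=\sum_{k=0}^{n-t}\gamma^kr_{t+k}.$$

For an $n\times d$ matrix $X$, the oblique projection onto $G$ is $\Pi_X^G=\Psi(X'\Psi)^{-1}X'$. The equation $\hat v=\Pi^G_X\hat T\hat v$ says that $\hat v=\Psi w$ with $X'A\Psi w=X'r$.

**Definition 2:** The matrix $X$ is *admissible* if $X'A\Psi$ is invertible. In that case put $M=(X'A\Psi)^{-1}X'A$. The *pathwise solution* and the two Gram matrices of [8] are
$$\hat v=\Psi Mu,\qquad G_1=\Psi'\Psi/n,\qquad G_2=nMM'.$$

Admissibility is already needed in [8] to define $G_2$. The hybrid methods take $X=(I-\beta\gamma\hat P)\Psi/n$ with $0\le\beta\le1$, where $\beta=0$ is FP and $\beta=1$ is BR. They are admissible whenever $\Psi$ has rank $d$, because $nX'A\Psi=\Psi'((1-\beta)A+\beta A'A)\Psi$ then has positive definite symmetric part.

**Lemma 1:** For every admissible $X$,
$$\|\hat v-\Pi^Gu\|\le\sqrt{\sigma(G_1G_2)-1}\;\|u-\Pi^Gu\|.$$

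**Proof:** Put $Q=\Psi M$ and $\Delta=Q-\Pi^G$. From $M\Psi=I$ we get $Q\Pi^G=\Pi^G$, and hence
$$\hat v-\Pi^Gu=\Delta(u-\Pi^Gu),\qquad \Delta\Delta'=QQ'-\Pi^G.$$
The symmetric matrices $QQ'$ and $\Pi^G$ both vanish on $G^\perp$, and $\Pi^G$ is the identity on $G$. So the squared operator norm of $\Delta$ is $\sigma(QQ')-1$. Finally, $\sigma(QQ')=\sigma(\Psi'\Psi MM')=\sigma(G_1G_2)$. ∎

**Remark:** The representation $\hat v=Qu$ is Scherrer's [10], and the spectral radius formula is due to Yu and Bertsekas [14]. The relation between the norms of $Q$ and $\Delta$ is classical; see [11] for this family of identities.

## 4 Finite-sample Analysis

The error $u_t-v_t$ depends on the whole remainder of the trajectory. These errors therefore cannot be treated as martingale differences, as they are in [8, Proposition 3]. However, errors in predicting $k$ steps ahead are martingale differences when read at every $k$-th step. Splitting a sum in this way goes back to Hoeffding [4], and Vovk [13] uses it for multi-step prediction. We apply it to each delay $k$.

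**Definition 3:** A random variable $Z$ has *scale* $s$ if $Ee^{\lambda Z}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.

Markov's inequality then gives $P(|Z|>s\sqrt{2\ell})\le2e^{-\ell}$ for $\ell>0$. Scales add, with no independence required: if $Z_i$ has scale $s_i>0$ and $s=\sum_i s_i$, then by convexity
$$Ee^{\lambda\sum_iZ_i}\le\sum_i\frac{s_i}{s}\,Ee^{\lambda sZ_i/s_i}\le e^{\lambda^2s^2/2}.$$
We also use *Hoeffding's lemma* [4]: if $|Y|\le c$, then $Y-EY$ has scale $c$. The same holds conditionally on any $\sigma$-field.

**Proposition 1:** Let $0<\delta<1$. With probability at least $1-\delta/2$,
$$\|\Pi^G(u-v)\|\le B\left(\sqrt{\frac{2H\log(4d/\delta)}{n}}+\frac{\min(H,n)}{n}\right).$$

**Proof:** Condition on $C$ and fix $j\le d$. The series for $u_t$ and $v_t$ give
$$(\Psi'(u-v))_j=\sum_{k=1}^{n-1}\gamma^kS_k-\rho,\qquad S_k=\sum_{t=1}^{n-k}\psi_j(x_t)\,(r_{t+k}-E_tr_{t+k}).$$
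Here $\rho=\sum_{t\le n}\psi_j(x_t)\sum_{k>n-t}\gamma^kE_tr_{t+k}$ collects the rewards after time $n$, so
$$|\rho|\le LV_{\max}\sum_{t=1}^n\gamma^{n-t+1}\le\gamma V_{\max}L\min(H,n).$$

Split $S_k$ into $k$ sums according to $t \bmod k$. Each has at most $n/k$ terms. The term with index $t$ has scale $LR_{\max}$ given $x_1,\dots,x_t$, and these states determine all earlier terms of the same sum. By successive conditioning, each sum has scale $LR_{\max}\sqrt{n/k}$. Hence $S_k$ has scale $LR_{\max}\sqrt{nk}$. By Cauchy–Schwarz,
$$\sum_{k\ge1}\gamma^k\sqrt k\le\Big(\sum_{k\ge1}\gamma^k\Big)^{1/2}\Big(\sum_{k\ge1}k\gamma^k\Big)^{1/2}=\gamma H^{3/2},$$
so $\sum_k\gamma^kS_k$ has scale $\gamma V_{\max}L\sqrt{nH}$.

A union bound over $j$ now gives, with probability at least $1-\delta/2$,
$$\max_j|(\Psi'(u-v))_j|\le\gamma V_{\max}L\left(\sqrt{2nH\log(4d/\delta)}+\min(H,n)\right).$$
The claim follows because $\|\Pi^Gy\|^2=\frac1n\,y'\Psi(\Psi'\Psi)^+\Psi'y\le|\Psi'y|^2/(n^2\nu_n)$ for every $y$. ∎

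## 5 Error Bound Analysis

It remains to approximate $\Phi\alpha$ by an element of $G$. The usual choice is $\Psi C\alpha$, analyzed through the Johnson–Lindenstrauss lemma in [2, 9] and directly, in expectation, by Kabán [5]. We rescale this vector so that its error is conditionally Gaussian. The rescaling is the rank-one case of a pseudoinverse device used by Halko, Martinsson and Tropp [3].

**Lemma 2:** Let $0<\delta<1$ and $\epsilon=\sqrt{3\log(4n/\delta)/d}$. With probability at least $1-\delta/2$, some $g\in G$ satisfies $\|g-\Pi^Fv\|\le\epsilon m$.

**Proof:** Condition on the trajectory and put $f=\Pi^Fv=\Phi\alpha$. Since $\|f\|\le m$, we can take $g=0$ if $m=0$ or $\epsilon\ge1$. Otherwise assume by homogeneity that $|\alpha|=1$. Write $\phi(x_t)=f_t\alpha+p_t$, where $p_t\perp\alpha$ and $|p_t|\le m$. Put $z=C\alpha$ and $g=\Psi z/|z|^2$. Then
$$g_t-f_t=\frac{z'Cp_t}{|z|^2}.$$
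As $p_t\perp\alpha$, the Gaussian vector $Cp_t$ is independent of $z$. Given $z$, the error is therefore centered Gaussian with variance at most $m^2/W$, where $W=d|z|^2\sim\chi^2_d$. Thus
$$P(|g_t-f_t|>\epsilon m)\le2Ee^{-\epsilon^2W/2}=2(1+\epsilon^2)^{-d/2}\le2e^{-d\epsilon^2/3}=\frac{\delta}{2n},$$
where we used $\log(1+s)\ge2s/3$ on $[0,1]$. Take a union bound over $t$. ∎

**Theorem 1:** Let $n,d\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all admissible $X$,
$$
\begin{aligned}
\|v-\hat v\|\le{}&\|v-\Pi^Fv\|+\sqrt{\frac{3\log(4n/\delta)}{d}}\;m+B\left(\sqrt{\frac{2H\log(4d/\delta)}{n}}+\frac{\min(H,n)}{n}\right)\\
&+\sqrt{\sigma(G_1G_2)-1}\;\|\hat T^nv-\Pi^G\hat T^nv\|.
\end{aligned}\tag{1}
$$

**Proof:** With probability at least $1-\delta$, the conclusions of Proposition 1 and Lemma 2 both hold. Neither involves $X$. By the triangle inequality,
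$$\|v-\hat v\|\le\|v-\Pi^Gv\|+\|\Pi^G(v-u)\|+\|\Pi^Gu-\hat v\|.$$
With $g$ from Lemma 2, the first term is at most $\|v-g\|\le\|v-\Pi^Fv\|+\epsilon m$. Proposition 1 bounds the second term, and Lemma 1 bounds the third. ∎

For comparison, the inequality printed in [8, Theorem 1] is
$$
\begin{aligned}
\|v-\hat v\|\le{}&\|v-\Pi^Fv\|+\sqrt{\frac{8\log(8n/\delta)}{d}}\;m+B\left(\sqrt{\frac{8\log(4d/\delta)}{n}}+\frac1n\right)\\
&+\sqrt{\sigma(G_1G_2)-1}\;\|\hat T^nv-\Pi^G\hat T^nv\|.
\end{aligned}\tag{2}
$$
Its confidence parameter $\delta$ and the hypothesis $d\ge15\log(4n/\delta)$ come from the supporting results in [8]. The first and last terms of (1) and (2) agree, and the second term is smaller in (1).

**Corollary 1:** On the event of Theorem 1, for every admissible $X$:

(a) Inequality (2) holds with its third term multiplied by $\sqrt H$.

(b) Inequality (2) holds as printed if $\gamma\le1/2$.

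(c) Inequality (2) holds as printed, for any $\gamma$, if $nm^2\ge8dHB^2$.

**Proof:** Put $\ell=\log(4d/\delta)>1$, and let $\tau$ be the bracket multiplying $B$ in (1).

(a) Since $\min(H,n)\le\sqrt{Hn}$, we have $\tau\le\sqrt{8H\ell/n}$.

(b) Here $H\le2$, so $\min(H,n)\le1+\sqrt{n/2}$. Hence $\tau\le(2+1/\sqrt2)\sqrt{\ell/n}+1/n$, and $2+1/\sqrt2<\sqrt8$.

(c) Admissibility forces $d\le n$. The bound on $\tau$ from (a) then gives $B\tau\le m\sqrt{\log(4n/\delta)/d}$. Since $\sqrt3+1<\sqrt8$, the second term of (2) covers both middle terms of (1). ∎

## 6 A Counterexample

The example is a chain whose value is large although the sample contains no reward. Every method then returns zero, and the last term of (2) vanishes.

**Proposition 2:** Each of the following inequalities fails with probability greater than $2\delta$, for some finite chain and some choice of parameters with $15\log(8n/\delta)\le d<D$.

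(a) Inequality (2), with $\delta=1/10$.

(b) Inequality (2) with the bracket multiplying $B$ enlarged to
$$c\left(H^a\sqrt{\frac{\log(4d/\delta)}{n}}+\frac Hn\right),$$
for any given constants $c\ge\sqrt8$ and $0\le a<1/2$.

On the failure event $\Psi$ has rank $d$, and the inequality fails for every admissible $X$. In particular, it fails for FP, BR and all hybrid methods.

**Proof:** Let $d$ be large. For integers $b\ge3$ and $\kappa\ge1$ chosen below, put
$$N=d^3,\qquad H=d^b,\qquad\gamma=1-1/H,\qquad n=\kappa H,\qquad\delta=10^{-\kappa}.$$

*The chain.* States $1,\dots,N$ form a cycle and have reward $0$. One more state $*$ is absorbing and has reward $1$. From a cycle state, the chain advances along the cycle with probability $\gamma$ and otherwise jumps to $*$. It starts at state $1$.

The value of $*$ is $H=V_{\max}$. The common value $V$ of the cycle states solves $V=\gamma(\gamma V+1)$. Thus $V=\theta H$, where $\theta=\gamma/(1+\gamma)\in[1/3,1/2]$.

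Take $D=N+1$, with standard basis $e_0,\dots,e_N$, and set $\phi(i)=\theta e_0+e_i$ and $\phi(*)=e_0$. The value function is $He_0'\phi$, so $\Pi^Fv=v$ and $m\le\sqrt2H$.

*The projection.* Let $c_0,\dots,c_N$ be the columns of $C$, and put $K=\frac1N\sum_{i=1}^N\psi(i)\psi(i)'$. Given $c_0$, the vectors $\psi(i)=\theta c_0+c_i$ are independent, and $K$ has conditional mean $\bar K=\theta^2c_0c_0'+I/d$. In the Frobenius norm,
$$E\|K-\bar K\|_{\mathrm{Fr}}^2\le\frac{E|\psi(1)|^4}{N}=\frac{(1+\theta^2)^2(1+2/d)}{N}\le\frac{12}{d^3}.$$
By Markov's inequality, $K\succeq I/(2d)$ except with probability $48/d$.

There are at most $2d^4$ numbers $\psi_j(x)$, each centered Gaussian with variance at most $2/d$. Except with probability $4/d$, they are all bounded in absolute value by $L_0=\sqrt{20\log d/d}$.

*The trajectory.* Independently of $C$, the first $n$ states avoid $*$ with probability $\gamma^{n-1}\ge4^{-\kappa}$. For large $d$, this event and the two preceding ones hold together with probability at least $(1-52/d)4^{-\kappa}>2\delta$.

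Assume that all three hold. Since $N$ divides $n$, we have $\Psi'\Psi/n=K$. So $\Psi$ has rank $d$ and $B\le\sqrt2\,dLH$. Also $r=0$, so $u=\hat v=0$ and
$$\|v-\hat v\|=\theta H\ge H/3.$$
The first and last terms of (2) vanish. It remains to make the two middle terms $o(H)$ as $d\to\infty$.

(a) Take $b=3$ and $\kappa=1$, so that $n=d^3$. For any $L\le\sqrt2$, both terms are $O(H\sqrt{\log d/d})$. This covers $L=L_0$. It also covers $L=\sqrt2$, which bounds the original feature vectors as well.

(b) Fix $b\ge3$ with $b(1/2-a)\ge1$, and take $\kappa=\lceil d^{2/3}\rceil$ and $L=L_0$. Both logarithms in (2) are $O(\kappa)$, so the second term is $O(Hd^{-1/6})$. The enlarged bracket is $O(H^{a-1/2}+1/\kappa)=O(d^{-2/3})$, and $B=O(H\sqrt{d\log d})$. Their product is $o(H)$.

In both cases $\log(8n/\delta)=o(d)$, so the condition on $d$ holds. ∎

**Remark:** Part (b) shows that the exponent $1/2$ in Corollary 1(a) cannot be lowered. It also shows that replacing the boundary term $1/n$ by $H/n$ would not be enough to repair (2).

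## 7 Summary

The error bound of Liu and Mahadevan fails in general for discounts close to one. It becomes true once its sampling term is multiplied by $(1-\gamma)^{-1/2}$, and this exponent is optimal. The corrected bound follows from one matrix identity, Hoeffding's lemma and one Gaussian calculation. It holds for every compressed dimension and for all admissible oblique projections at once. As in [8], it concerns the error at the sampled states, and its last term need not tend to zero as the sample grows.
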